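# The minimum traffic delay at a multiphase intersection with Poisson arrivals and a fixed phase order

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the minimum long-run delay at an undersaturated intersection with any number of phases, served in a fixed order, and one Poisson stream per phase. The minimum is taken over all nonanticipating controls that serve each queue until it is empty. If all streams share one headway distribution, this restriction costs nothing. The minimum is the value of an explicit finite linear program. The clearing policy, which gives no extra green, is never optimal. For a common headway distribution, extra green is needed only while the number of waiting vehicles is below an explicit bound that does not depend on the saturation flow. When all these bounds are at most one, it suffices to let the signal rest in certain phases while the intersection is empty. For symmetric intersections this gives the minimum delay as an explicit series. With unequal headways, a four-phase example shows that one more waiting vehicle can change the optimal decision from ending the green to extending it.

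## 1. Introduction

The simplest responsive signal serves a stream until its queue disappears and then moves to the next phase. This *clearing policy* has been a reference point for vehicle-actuated control since the 1960s [1,2]. Two questions follow from it: when should the green be kept after the queue has gone, and how small can the delay be made?

For deterministic traffic, Zhang, Jiang, Hu and Jia [3] computed the minimum delay of a two-phase signal. They found that one phase sometimes needs extra green, and they proposed multiphase intersections as the next problem. Related deterministic results appear in [4–6].

With random arrivals, the intersection is a polling system. Hofri and Ross [7] showed that two queues with the same service distribution and holding cost should be served exhaustively, and they conjectured a threshold rule for leaving an empty queue. Liu, Nain and Towsley [8] extended the optimality of exhaustive service to many queues. Extra green has mostly been studied within chosen families of controls. These include forced idle times [9,10], wait-and-see timers [11,12], and servers that stop only when the whole system is empty [13,14]. For general waiting strategies, Aurzada, Beck and Scheutzow [11] obtained a lower bound. Hu, Dong and Perry [15] obtained asymptotically optimal controls for long switching times, within a class that excludes extra green after a queue has been emptied.

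These works do not give the minimum over all ways of assigning extra green. This paper derives it for any number of phases in a fixed order, with Poisson arrivals and general headways and lost times of finite variance. The result holds at every demand below capacity. It also shows that the stopping servers of [13,14] contain an optimal control in a realistic range of parameters. We use three classical tools: the linear programming formulation of Markov decision problems [16], the branching structure of exhaustive polling [17], and the pseudo-conservation law [18].

Section 2 expresses the delay of a control through the extra green that it gives. Section 3 derives the minimum delay. Section 4 makes the solution explicit for a common headway distribution. Section 5 presents the four-phase example, and section 6 concludes.

## 2. Average delay of a signal control

### 2.1. Model

There are $N\ge2$ phases in cyclic order, and indices are read modulo $N$. Phase $i$ serves a Poisson stream of rate $\lambda_i>0$. Let $\Lambda=\sum_i\lambda_i$, and let $A(t)$ be the vector of arrivals in a time $t$.

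Discharging a vehicle of stream $i$ takes a headway $B_i>0$ with mean $b_i$. Green $i$ is followed by a lost (yellow) time $S_i>0$ with mean $s_i$. These durations are drawn independently at each use and have finite second moments. They are not known in advance and cannot be interrupted. Put

$$\rho_i=\lambda_ib_i,\qquad \rho=\sum_i\rho_i<1,\qquad s=\sum_is_i,\qquad s^{(2)}=E\Big(\sum_iS_i\Big)^2 .$$

Queues are vertical. For deterministic traffic this gives the same delay as the physical queue of [3], with headway $1/q_{\max}$.

The state $(i,x)$ records the phase and the numbers $x\in\mathbb Z_+^N$ of vehicles present. When no discharge or lost time is in progress, a *control* may discharge a vehicle of stream $i$, begin the lost time, or *hold* the green. It may use the whole past, timers and randomization. We distinguish the following controls.

- A control is *exhaustive* if it discharges whenever $x_i\ge1$. This corresponds to constraints (8) and (9) of [3]. Holding is then extra green.
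- A *rule* is an exhaustive control that holds exactly when $x\in H_i$, for given finite sets $H_i\subset\{x:x_i=0\}$. The clearing policy has all $H_i$ empty.
- A *randomized rule* holds until the next arrival with a probability that depends on $(i,x)$ and vanishes outside such finite sets.

For weights $c_i>0$, the cost of a control from a fixed initial state is

$$L=\limsup_{T\to\infty}\frac1T\,E\int_0^Tc\cdot X(t)\,dt .$$

For unit weights, the average delay is $de=(L-\rho)/\Lambda$, in accordance with Little's law. We write $L_{\min}$ for the infimum of $L$ over exhaustive controls. Finally, let

$$|x|=\sum_kx_k,\qquad W(x)=\sum_kb_kx_k,\qquad \mathcal Aw(x)=\sum_k\lambda_k\,[w(x+e_k)-w(x)].$$

### 2.2. The price of extra green

**Lemma 1.** *There are a number $L_0$ and quadratic polynomials $v_1,\dots,v_N$, whose second-degree coefficients are nonnegative, such that*

$$v_i(x)=E\Big[\int_0^{B_i}\big(c\cdot(x+A(t))-L_0\big)dt+v_i\big(x-e_i+A(B_i)\big)\Big]\quad(x_i\ge1),\tag{1}$$

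$$v_i(x)=E\Big[\int_0^{S_i}\big(c\cdot(x+A(t))-L_0\big)dt+v_{i+1}\big(x+A(S_i)\big)\Big]\quad(x_i=0).\tag{2}$$

*Proof.* Run the clearing policy through one green and one lost time, starting from $(i,x)$. The green consists of $x_i$ independent M/G/1 busy periods, each with finite second moment. Hence the expected cost is quadratic in $x$ and the expected duration is affine. The transition operator preserves the polynomials of degree at most two.

The terms of highest degree are those of a fluid model without lost times. In this model the green lasts $b_ix_i/(1-\rho_i)$, empties queue $i$, and feeds each other queue $k$ at rate $\lambda_k$. The workload $W$ falls at rate $1-\rho$. A fluid cycle serves all the initial work, so it lasts at least $W(x)$ and leaves at most $\rho W(x)$.

Let $P$ be the transition operator of a full cycle starting in phase 1. On polynomials of degree at most two, taken modulo constants, $P$ is block triangular. By the fluid estimate its spectral radius is at most $\rho$. The expected cost $C$ and duration $\tau$ of a cycle can therefore be written as

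$$C=(I-P)w+\bar C,\qquad \tau=(I-P)w'+\bar\tau,$$

with $w$ quadratic, $w'$ affine, and $\bar C,\bar\tau$ constant. Moreover $\bar\tau=\lim_nP^n\tau\ge s$.

Put $L_0=\bar C/\bar\tau$ and $v_1=w-L_0w'$. Define $v_i$ as the expected integral of $c\cdot X-L_0$ over the rest of the cycle, plus the expected final value of $v_1$. Then (1) and (2) hold. The second-degree part of $v_i$ is the total cost of draining the fluid model. Each fluid green contributes a product of two linear forms with nonnegative coefficients. ∎

Define

$$\Gamma_i(x)=c\cdot x-L_0+\mathcal Av_i(x),\qquad \Omega_i=\{x:\ x_i=0,\ \Gamma_i(x)<0\}.\tag{3}$$

The function $\Gamma_i$ is affine, and its coefficient of $x_k$ is at least $c_k$. Thus $\Omega_i$ is finite. The coefficients are found by solving the finite linear system (1)–(2). By Dynkin's formula, (2) can also be written as

$$v_i(x)-v_{i+1}(x)=E\int_0^{S_i}\Gamma_{i+1}(x+A(t))\,dt\qquad(x_i=0).\tag{4}$$

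### 2.3. Delay formula

Let $U_i$ be the Markov kernel that adds $A(S_i)$ to $x$. Let $Q_i$ be the kernel that runs green $i$ until queue $i$ is empty. Kernels and $\mathcal A$ act on measures from the right.

**Lemma 2.** *Consider an exhaustive control with $L<\infty$. Every sequence of horizons $T\to\infty$ has a subsequence along which two limits exist: the expected fraction $\pi_i(x)$ of time spent holding in $(i,x)$, and the expected rate $\varphi_i(x)$ of lost times begun in $(i,x)$. The mass $\nu=\sum_x\varphi_i(x)$ does not depend on $i$, and*

$$\nu s+\sum_{i,x}\pi_i(x)=1-\rho,\tag{5}$$

$$\varphi_i=\varphi_{i-1}U_{i-1}Q_i+\pi_i\mathcal AQ_i,\tag{6}$$

$$L\ \ge\ L_0+\sum_{i,x}\pi_i(x)\Gamma_i(x).\tag{7}$$

*Under a randomized rule, the successive states $(i,x)$ with $x_i=0$ form an irreducible positive recurrent chain. In that case $L$ is finite, no subsequence is needed, and (7) is an equality.*

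In particular, $L_0$ is the cost of the clearing policy.

*Proof.* There are three kinds of *steps*: discharges, lost times, and holding steps. A holding step lasts an exponential time of rate $\Lambda$ and adds one vehicle. Let $m_T$ give each discharge or lost-time step, labelled by its initial state, its expected rate in $[0,T]$. Let it give each holding step $\Lambda$ times the expected holding fraction. Since arrivals are Poisson, this correctly counts the time, cost and arrivals during holds, even if a timer ends a hold.

A discharge or lost time begun at $x$ costs at least $c\cdot x$ per unit time. Truncating durations at one and using $L<\infty$ shows that $\sum m_T\,(1+|x|)$ is bounded. Hence a subsequence converges in total variation to a measure $m$ with $\sum m\,(1+|x|)<\infty$.

The numbers of entries into and exits from a state differ by at most one. Therefore

$$\sum m\,E[\Delta w]=0\tag{8}$$

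for every bounded function $w$ of the state, where $\Delta w$ is its increment over a step. By truncating $w$ and using dominated convergence, (8) extends to every $w$ with $E|\Delta w|=O(1+|x|)$. This includes $v$, because (4) shows that $v_i-v_{i+1}$ is affine on $\{x_i=0\}$.

The steps begun before $T$ cover $[0,T]$. If the discharges and lost times are cut off after a duration $K$, they lie within $[0,T+K]$. Letting $T$ and then $K$ tend to infinity gives

$$\sum m\,E[\text{duration}]=1,\qquad \sum m\,E[\text{cost}]\le L .$$

Now apply (8) to four choices of $w$.

- The indicator of a phase shows that $\nu$ does not depend on $i$.
- The function $x_k$ shows that stream $k$ is discharged at rate $\lambda_k$. This gives (5).
- The function equal to $Q_ih$ in phase $i$ and zero in other phases, with $h$ bounded, gives (6).
- For $w=v$, consider $\text{cost}-L_0\cdot\text{duration}+\Delta v$. Its mean is zero for discharges and lost times, by (1) and (2). For a holding step its mean is $\Gamma_i(x)/\Lambda$. This gives (7).

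Under a randomized rule, each $(i,x)$ with $x_i=0$ can be reached from every state. To see this, let no vehicle arrive during discharges or lost times, and let only vehicles of the next stream arrive during holds. After a cycle, each green starts with all other queues empty. Then let $x$ arrive in the lost time before green $i$.

The second-degree part of $v_i$ is at least $\sum_kc_kb_kx_k^2/2$, so $v$ is bounded below. Outside a finite set its drift per step is at most $-\delta|x|$, for some $\delta>0$. Foster's criterion gives positive recurrence with finite expected cost between returns. The renewal-reward theorem then gives the limits and $L=\sum m\,E[\text{cost}]$. ∎

## 3. Intersection with arbitrary headways and weights

### 3.1. Feature of the optimal control

Formula (7) shows that holding outside $\Omega_i$ has no direct benefit. It could still help by changing the states reached later. The next theorem excludes this.

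**Theorem 1.**

1. *Some rule with $H_i\subset\Omega_i$ for all $i$ attains $L_{\min}$.*
2. *Every exhaustive control with convergent holding fractions satisfies $L\ge L_{\min}+\sum_{i,x}\pi_i(x)\Gamma_i(x)^+$.*
3. *The clearing policy is not optimal: $L_{\min}<L_0$.*

*Proof.* Put $\gamma_i=\min(\Gamma_i,0)$. Consider an auxiliary problem over exhaustive controls, with discount rate $\alpha>0$. Its only cost is $\gamma_i(x)$ per unit time of holding. On $\{x_i=0\}$ its optimality equation is

$$\Psi_i(x)=\min\Big\{E\big[e^{-\alpha S_i}\Psi_{i+1}(x+A(S_i))\big],\ \frac{\gamma_i(x)+\sum_k\lambda_k\Psi_i(x+e_k)}{\alpha+\Lambda}\Big\}.\tag{9}$$

For $x_i\ge1$ we have $\Psi_i(x)=E[e^{-\alpha\tau}\Psi_i(X(\tau))]$, where $\tau$ is the time needed to empty queue $i$. These equations define a contraction in the supremum norm, and its fixed point is the optimal value. Timers cannot improve on it, since (9) implies $\gamma_i+\mathcal A\Psi_i-\alpha\Psi_i\ge0$ at every instant of a hold.

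The contraction preserves the functions that are nonpositive and nondecreasing in every coordinate. For (9) this holds because $\gamma_i$ has both properties. For the extension to $x_i\ge1$, an additional vehicle in queue $i$ adds a busy period to $\tau$. This lengthens the other queues and lowers the discount factor, and both changes raise a nonpositive nondecreasing function. An additional vehicle in another queue only increases $X(\tau)$. Hence $\Psi_i$ is nonpositive and nondecreasing.

Let $x_i=0$ and $x\notin\Omega_i$, and suppose that the second term of (9) attains the minimum. Then

$$\Psi_i(x)\ge\frac{\Lambda}{\alpha+\Lambda}\Psi_i(x),$$

so $\Psi_i(x)=0$. The first term is nonpositive, so it also attains the minimum. Thus the auxiliary problem has an optimal rule with $H_i\subset\Omega_i$. There are finitely many such rules, so one of them, $H$, is optimal along a sequence $\alpha\downarrow0$.

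Take any exhaustive control with $L<\infty$, and let $y(t)$ be its expected auxiliary cost rate. The Abelian inequality gives

$$\limsup_{T\to\infty}\frac1T\int_0^Ty\,dt\ \ge\ \limsup_{\alpha\downarrow0}\alpha\int_0^\infty e^{-\alpha t}y\,dt\ \ge\ \sum\pi^H\Gamma .$$

Apply Lemma 2 to horizons that attain the limit on the left. Since $\gamma$ has finite support, that limit equals $\sum\pi\gamma$. Therefore

$$L\ge L_0+\sum\pi\gamma+\sum\pi\Gamma^+\ge L(H)+\sum\pi\Gamma^+ .$$

This proves parts 1 and 2.

For part 3, sum (4) over $i$ at $x=0$:

$$\sum_iE\int_0^{S_i}\Gamma_{i+1}(A(t))\,dt=0.\tag{10}$$

Each $\Gamma_i$ is strictly increasing, so $\Gamma_i(0)<0$ for some $i$. By Lemma 2, the rule that holds only in $(i,0)$ costs less than $L_0$. ∎

By part 2, a timer strategy is strictly suboptimal if it spends a positive fraction of time holding where $\Gamma_i>0$.

### 3.2. Minimum delay

Start the clearing policy in state $(i-n,y)$ and let it complete $n+1$ greens. Let $P_i^n(y,x)$ be the probability that the last of them ends with queues $x$.

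These probabilities are explicit. Let $\beta_j$ and $\sigma_j$ be the Laplace transforms of $B_j$ and $S_j$, and put $\ell(z)=\sum_k\lambda_k(1-z_k)$. Starting from $z^{(-1)}=z\in[0,1]^N$, obtain $z^{(n)}$ from $z^{(n-1)}$ by changing only coordinate $j=i-n$, so that

$$z^{(n)}_j=\beta_j(\ell_n),\qquad \ell_n=\ell(z^{(n)}).$$

This is the busy-period equation, and it has a unique root in $[0,1]$. As in [17],

$$\sum_xP_i^n(y,x)z^x=F_n(z)\,(z^{(n)})^y,\qquad F_n(z)=\prod_{m=0}^{n-1}\sigma_{i-m-1}(\ell_m).$$

Call the vehicles that arrive during a discharge the children of the discharged vehicle. One additional initial vehicle changes the outcome only if its family survives. The mean workload of a family shrinks by at least the factor $\rho$ per cycle. Hence

$$\|P_i^n(y+e_k,\cdot)-P_i^n(y,\cdot)\|_1\le2\,\frac{\max_j b_j}{\min_j b_j}\,\rho^{\lfloor n/N\rfloor}.\tag{11}$$

It follows that $P_i^n(y,\cdot)$ converges to a probability distribution $f_i$ that does not depend on $y$. Also, the series

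$$K_{ij}(x,y)=-\sum_{n\ge0,\ n\equiv i-j}\big[\mathcal AP_i^n(\cdot,x)\big](y)$$

converges in $\ell^1$ as a function of $x$, uniformly in $y$. The numbers $f_i(x)$ and $K_{ij}(x,y)$ are the coefficients of $z^x$ in

$$F_\infty(z)\qquad\text{and}\qquad\sum_{n\ge0,\ n\equiv i-j}\ell_n\,F_n(z)\,(z^{(n)})^y.\tag{12}$$

**Theorem 2.** *We have*

$$L_{\min}=L_0+\min\sum_i\sum_{x\in\Omega_i}\Gamma_i(x)\,\pi_i(x),\tag{13}$$

*where the minimum is over the finitely many variables $\pi_i(x)\ge0$, $x\in\Omega_i$, subject to*

$$\sum_j\sum_{y\in\Omega_j}\Big(K_{ij}(x,y)+\frac{f_i(x)}s\Big)\pi_j(y)\le\frac{(1-\rho)f_i(x)}s\qquad(x\in\Omega_i).\tag{14}$$

*Every solution is realized by a randomized rule. The same statements hold if each $\Omega_i$ is replaced by a larger finite subset of $\{x_i=0\}$.*

*Proof.* Iterating (6) and using (11) gives

$$\varphi_i(x)=\nu f_i(x)-\sum_{j,y}K_{ij}(x,y)\pi_j(y).\tag{15}$$

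With $\nu$ taken from (5), constraint (14) says that $\varphi_i(x)\ge0$. So the rule of Theorem 1 gives a feasible point with value $L_{\min}$.

Conversely, let $\pi$ be feasible. Define $\nu$ by (5), and define $\varphi_i$ on all of $\{x_i=0\}$ by (15). Then $\varphi_i$ is a finite signed measure of mass $\nu$. It satisfies (6) and is nonnegative on $\Omega_i$. Consider the randomized rule that holds at $x\in\Omega_i$ with probability

$$\frac{\Lambda\pi_i(x)}{\Lambda\pi_i(x)+\varphi_i(x)},$$

where $0/0=0$. Equation (6) says that $\varphi+\Lambda\pi$ is invariant for this rule's chain on the states with $x_i=0$. The chain is irreducible and positive recurrent, so its finite signed invariant measures are all proportional. Thus $(\pi,\varphi)$ is a multiple of the true rates of the rule. Both satisfy (5), so the multiple is one. By Lemma 2 the rule costs $L_0+\sum\pi\Gamma$. ∎

We record the optimality conditions for later use. By Theorem 1(2), an optimal rule holds only in $\bar\Omega_i=\{x:x_i=0,\ \Gamma_i(x)\le0\}$. Use these sets in the program. Let $D_i(x)\ge0$ be optimal multipliers of (14), extended by zero, and put

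$$G=\frac1s\sum_{i,x}f_i(x)D_i(x),\qquad R_i=\Gamma_i+G-\sum_{n\ge1}\mathcal AP_{i+n}^nD_{i+n}.\tag{16}$$

The reduced cost of $\pi_i(x)$ is $R_i(x)-\mathcal AQ_iD_i(x)\ge0$. Every state of $\bar\Omega_i$ is recurrent. So $\pi_i(x)>0$ where an optimal rule holds, and $\varphi_i(x)>0$ where it switches. Complementary slackness gives

$$\Lambda D_i(x)=\Big[-R_i(x)+\sum_k\lambda_k\,Q_iD_i(x+e_k)\Big]^+\qquad(x\in\bar\Omega_i).\tag{17}$$

It also shows that every optimal rule holds where the expression in brackets is positive, and switches where it is negative.

## 4. Intersection with a common headway distribution

In this section all headways have one distribution $B$, and all weights equal one. Let $s_{ik}=s_i+\dots+s_{k-1}$ be the mean lost time on the way from phase $i$ to phase $k$, with $s_{ii}=0$. Define

$$\kappa_i=\sum_k\lambda_k\Big(\frac{s^{(2)}}{2s}-s_{ik}\Big).\tag{18}$$

By the pseudo-conservation law [18], the delay of the clearing policy is

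$$de_0=\frac{\Lambda\,EB^2}{2(1-\rho)}+\frac{s^{(2)}}{2s}+\frac{s\,(\rho^2-\sum_i\rho_i^2)}{2\rho(1-\rho)}.$$

### 4.1. Explicit bound on extra green

**Theorem 3.** *For a common headway distribution and unit weights, $L_{\min}$ is the minimum over all controls, exhaustive or not, and*

$$\Gamma_i(x)=\frac{|x|-\kappa_i}{1-\rho}.\tag{19}$$

*Hence some optimal rule ends green $i$ as soon as queue $i$ is empty and $|x|\ge\kappa_i$, if not earlier. The minimum delay is*

$$de_{\min}=de_0-\frac1{\Lambda(1-\rho)}\max\sum_i\sum_{x\in\Omega_i}(\kappa_i-|x|)\,\pi_i(x),\tag{20}$$

*where the maximum is over $\pi\ge0$ satisfying (14).*

*Proof.* The reduction to exhaustive controls is the coupling argument of [7,8], which we include for completeness. The *clock* of a control measures the time during which it is not discharging. Given a control $\mathcal C$, let $\mathcal C'$ discharge whenever it can, and let it begin each lost time at the same clock reading as $\mathcal C$. Give both controls the same arrivals and lost times, and the same $k$-th headway $B^k$.

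We claim that at every clock reading $u$, $\mathcal C'$ has begun at least as many discharges as $\mathcal C$. Suppose that this first fails at $u$, in green $i$, where $\mathcal C'$ has begun $k$ discharges. Then $\mathcal C'$ leaves reading $u$ at time $t=u+B^1+\dots+B^k$, with queue $i$ empty. Its earlier greens ended no earlier than those of $\mathcal C$. But $\mathcal C$ begins its first $k+1$ discharges by time $t$, in this green or earlier ones. All these vehicles have therefore been discharged by $\mathcal C'$, which is a contradiction.

So each departure occurs no later under $\mathcal C'$. Also, when $\mathcal C'$ leaves a clock reading, it has seen everything that $\mathcal C$ used up to that reading. Thus $\mathcal C'$ is nonanticipating.

We compute $\Gamma_i$ more generally, for arbitrary headways and the weights $c_k=b_k$. The fluid workload falls at rate $1-\rho$, so

$$v_i(x)=\frac{W(x)^2}{2(1-\rho)}+\sum_ku_{ik}x_k+u_{i0}.$$

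Hence $\Gamma_i$ equals $W/(1-\rho)+\sum_k\lambda_ku_{ik}$, up to a constant that does not depend on $i$. Comparing coefficients in (4) gives

$$u_{ik}-u_{i+1,k}=\frac{b_ks_i}{1-\rho}\qquad(k\ne i).$$

Thus $u_{ik}=u_{kk}+b_ks_{ik}/(1-\rho)$, and for some constant $\theta$,

$$(1-\rho)\Gamma_i(x)=W(x)+\sum_k\rho_ks_{ik}-\theta .$$

Substitute this into (10). For each $k$ we have $\sum_is_is_{i+1,k}=\sum_{i<j}s_is_j$. Therefore

$$\theta s=\rho\Big(\tfrac12\sum_iES_i^2+\sum_{i<j}s_is_j\Big)=\tfrac12\rho s^{(2)} .$$

Dividing by the common mean headway gives (19). The rest follows from Theorems 1 and 2. ∎

The calculation with $c_k=b_k$ also makes Theorem 2 explicit for the load-weighted delay studied in [11], with unequal headways.

For a constant yellow time $T_y$, formula (18) becomes

$$\kappa_i=T_y\sum_{d=0}^{N-1}\Big(\frac N2-d\Big)\lambda_{i+d}.$$

The queues grow without bound as $\rho\to1$, but $\kappa_i$ and the size of the program stay bounded.

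For two phases, $\kappa_i=\lambda_iT_y$. This number is already hidden in [3]. In the deterministic clearing cycle, the minor stream 1 has

$$\lambda_1T_y\Big(1+\frac{2\rho_2}{1-\rho}\Big)$$

vehicles waiting when queue 2 empties. The condition for extra green found there, Inequality (20) of [3], simplifies to the statement that this quantity is at most $\lambda_2T_y$.

### 4.2. Case 1: short yellow times

Call the intersection *symmetric* if all $\lambda_i=\lambda$ and all lost times equal the constant $T_y$. Then every $\kappa_i$ equals $\kappa=\Lambda T_y/2$.

**Corollary 4.** *If all $\kappa_i\le1$, some optimal control gives extra green only while the whole intersection is empty, and does so in a fixed nonempty set of phases.*

*For a symmetric intersection with $\Lambda T_y\le2$, it is optimal to do this in every phase, and*

$$de_{\min}=de_0-\frac{T_y/2}{1+T_y\sum_{n\ge0}\ell_n\exp\big(T_y\sum_{m\ge n}\ell_m\big)}.\tag{21}$$

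*Here $\ell_n=\lambda\sum_{m=n-N+1}^n(1-\zeta_m)$, with $\zeta_m=0$ for $m<0$ and $\zeta_m=Ee^{-\ell_mB}\in[0,1]$ for $m\ge0$.*

*Proof.* We have $\Omega_i\subset\{0\}$, so Theorem 1 gives the first statement. In the symmetric case, averaging over rotations gives a solution of the program with all $\pi_i(0)=p$. By (12) at $z=0$, the constraint is

$$p\sum_{n\ge0}\ell_nF_n\le\frac{1-\rho-Np}{NT_y}\,F_\infty,\qquad F_n=e^{-T_y(\ell_0+\dots+\ell_{n-1})}.$$

The best $p$ makes this an equality. Then $\varphi_i(0)=0$, so the signal never leaves a phase while the intersection is empty. Substituting $p$ into (20) gives (21). ∎

With $T_y=4$ s, the first statement covers all undersaturated two-phase intersections with at most 900 vehicles per hour on each approach. If the mean headway is 2 s, formula (21) covers symmetric intersections at every demand below capacity, for any number of phases.

For example, take two phases, $T_y=4$ s, a constant headway of 2 s, and 180 vehicles per hour on each approach. The clearing policy has delay 4.75 s, while the minimum is about 3.22 s.

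### 4.3. Case 2: long yellow times

The bound in Theorem 3 is attained to within one vehicle.

**Proposition 5.** *Fix $N$, $\lambda$ and $B$ for a symmetric intersection. For all sufficiently large $T_y$, every optimal rule holds at an empty queue if $|x|\le\kappa-1$, and switches if $|x|>\kappa$.*

*Proof.* The second assertion follows from Theorem 1(2).

For the first, consider a lost time under the clearing policy, together with the busy periods that its arrivals start in the next green. The arrivals to the other streams during these intervals are still waiting when that green ends. Their number is compound Poisson with mean

$$\frac{(N-1)\lambda T_y}{1-\rho/N}>\kappa .$$

By Chernoff's bound there is $a>0$ such that $f_i$ and all $P_i^n(y,\cdot)$ with $n\ge1$ give $\bar\Omega_i$ probability at most $e^{-2aT_y}$. Taking the geometric mean of this bound and (11), we get from (16)

$$|R_i-\Gamma_i|=O(e^{-aT_y})\,\|D\|_\infty .$$

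Let $d_m=\max\{D_i(x):|x|\ge m\}$, and let $r$ be the maximum of $|R_i|$ over the sets $\bar\Omega_i$. Equation (17) gives

$$\Lambda d_m\le r+\lambda d_m+(N-1)\lambda d_{m+1}.$$

Since $d_m=0$ for $m>\kappa$, it follows that $\|D\|_\infty=O(T_y)\,r$. On the other hand, $r=O(T_y)+O(e^{-aT_y})\|D\|_\infty$. Hence $\|D\|_\infty=O(T_y^2)$, and $R_i-\Gamma_i\to0$ uniformly.

For $|x|\le\kappa-1$ we have $\Gamma_i(x)\le-1$. So the bracket in (17) is positive when $T_y$ is large. ∎

## 5. A longer queue can call for more extra green

One might expect that if it is optimal to end a green, it remains optimal when more vehicles wait at red. This is the multiphase form of the threshold property proposed in [7] for two queues with a common service distribution. With unequal headways it fails.

**Theorem 6.** *There is a four-phase intersection, with unit weights and constant but unequal headways and lost times, that has the following property. Every rule attaining $L_{\min}$ ends green 1 in some state $x$ and holds it in the state $x+e_4$.*

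*Proof.* Take

$$\lambda=(1,2,2,\varepsilon),\qquad B=(\varepsilon,\varepsilon,\varepsilon,5),\qquad S=(\varepsilon,\varepsilon,\varepsilon,s-3\varepsilon).$$

We first solve (16)–(17) at $\varepsilon=0$, and then pass to small $\varepsilon>0$.

At $\varepsilon=0$ we have $L_0=5s/2$. An additional vehicle of stream $k\le3$ delays nobody else. In phase $i$ it waits $s+5x_4$ if $k<i$, and does not wait otherwise. On the sets $\{x_i=0\}$ this gives

$$\Gamma_1=|x|-\tfrac52s,\qquad \Gamma_2=x_1+x_3+6x_4-\tfrac32s,\qquad \Gamma_3,\Gamma_4\ge\tfrac12s .$$

Thus $D_3=D_4=0$. In $R_1$ and $R_2$, the functions $P^nD$ that look beyond the long lost time depend on $x$ only through $x_4$. Since $\lambda_4=0$, the operator $\mathcal A$ annihilates them.

Put $\theta=\frac52s-G$ and $u=\theta-s-6x_4-x_1-x_3$. Then $R_2=-u$, and backward induction in (17) gives

$$D_2=\tfrac13\sum_{m\ge0}(u-m)^+ .$$

In particular $D_2(x)-D_2(x+e_3)=u^+/3$. Consequently

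$$R_1(x)=x_2+x_3+x_4-\theta+\tfrac23(\theta-s-6x_4-x_3)^+ .$$

This function increases in $x_2$ and $x_3$, the only coordinates that grow during a hold in phase 1. So the bracket in (17) is positive where $R_1<0$ and negative where $R_1>0$.

Since $G\ge0$, these equations give $\|D\|_\infty=O(s^2)$. Under $f_1$, the sum $x_2+x_3$ is Poisson with mean $4s$. Under $f_2$, $x_3$ is Poisson with mean $2s$. Hence $f_1(\bar\Omega_1)$ and $f_2(\bar\Omega_2)$ are exponentially small in $s$, and so is $G$. Fix $s$ so large that every solution has $\theta-s\ge6$. For $x=(0,m,0,0)$ we then have

$$R_1(x)=m-\frac{\theta+2s}3,\qquad R_1(x+e_4)=R_1(x)-3 .$$

Choose the integer $m$ so that $0<R_1(x)<3$. The bracket in (17) is negative at $x$ and positive at $x+e_4$.

Now let $\varepsilon\downarrow0$ along any sequence. The linear system in Lemma 1 stays invertible at $\varepsilon=0$, so the coefficients of $\Gamma_i$ converge. Since $\rho=10\varepsilon$, the bound (11) is summable uniformly in $\varepsilon$ over $n\ge4$. Thus all coefficients of (16)–(17) converge. The sets $\bar\Omega_i$ stay bounded, and we may pass to a subsequence on which they are constant.

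The multipliers $D$ also stay bounded. Otherwise, dividing by $\|D\|_\infty$ would give in the limit a nonzero, finitely supported solution at $\varepsilon=0$ with $\Gamma$ replaced by zero. For that solution $R_2=G\ge0$ forces $D_2=0$. Then $R_1=G\ge0$ forces $D_1=0$, a contradiction.

So $D$ converges along a further subsequence to a solution at $\varepsilon=0$, and the two strict signs persist. Since the sequence was arbitrary, the theorem holds for all sufficiently small $\varepsilon$. ∎

The mechanism is simple. A slow vehicle in queue 4 postpones the next green of stream 1. It therefore becomes more valuable to let that stream's arrivals pass now.

## 6. Conclusion

For Poisson traffic and a fixed phase order, the minimum weighted delay over exhaustive controls is the value of the finite linear program (13)–(14). A deterministic rule attains it, and the clearing policy never does. For a common headway distribution and unit weights, this is the minimum over all controls, and:

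(i) extra green in phase $i$ is needed only while fewer than $\kappa_i$ vehicles are waiting;

(ii) if all $\kappa_i\le1$, it is needed only while the intersection is empty.

With unequal headways, the optimal exhaustive rule need not be monotone in the queues.

The model has one stream per phase and no advance detection of arrivals. Two-way streams, a variable phase order and time-dependent demand are not covered. The paper also does not settle whether the optimal rule is always monotone under a common headway distribution.
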